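# A sharp coherence bound for heavily loaded linear vector channels and its application to Welch bound equality sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima's analysis of linear vector channels assumes that the singular bases of the channel matrix are Haar distributed. We determine how much mutual information can be lost at heavy load when this assumption is replaced by a deterministic bound $\mu$ on the correlations between columns. The noise is Gaussian with variance $\sigma^2$, the inputs are independent, identically distributed (IID) and bounded, and the matrices have bounded columns and a bounded condition number. As the load tends to infinity, uniformly in the dimension, the loss per output is at most the relative entropy of a Gaussian of variance $\sigma^2$, wrapped on a circle of length $g\sqrt\mu$, from the uniform law. Here $g$ is the lattice span of the inputs, and the loss vanishes for non-lattice inputs. Explicit Welch bound equality sequences attain the bound whenever $1/\mu$ is an integer. The same limit yields a sharp entropic Littlewood–Offord inequality for tight frames.

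## I. Introduction

In a linear vector channel, $K$ independent symbols are mixed by an $N\times K$ matrix $H$ and observed in noise. Kabashima [1] expressed the mutual information of such a channel through the spectrum of $H^{\rm T}H$ alone, using the replica method and assuming Haar distributed singular bases. His example is the spectrum of Welch bound equality sequences (WBES) [2]. These maximize the sum capacity for Gaussian inputs [3]. According to the replica method, their spectrum is also the best one for other inputs within the Haar class [4].

A designed set of sequences is not Haar distributed. What is usually known about it, besides its spectrum, is its coherence $\mu$, the largest correlation between two sequences. We ask how much of the Haar performance these data guarantee, and we answer exactly in the limit of large load $\beta=K/N$. For binary inputs and fixed $\sigma$, the worst WBES of coherence $\mu=1/d$ fall short of the Haar ensemble by

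$$\ell\!\left(\frac{\sigma}{2\sqrt\mu}\right)\ \sim\ \begin{cases}e^{-\pi^2\sigma^2/\mu}, & \sigma^2\gg\mu,\\[2pt] \frac12\ln\frac{2\mu}{\pi e\sigma^2}, & \sigma^2\ll\mu,\end{cases}$$

nats per output, where $\ell$ is defined in Eq. (3). Thus the spectrum determines the heavy-load performance, up to a small error, precisely when $\sigma^2\gg\mu$.

The closest earlier results are the following.

- Dudeja, Sen and Lu [5] proved spectral universality for randomly signed matrices of nearly minimal coherence. Their theorems concern convex estimators and first-order algorithms, and do not give the mutual information.
- The Zamir–Feder inequality [6] applies to all WBES, but for binary inputs its bound never exceeds $\ln2$ per output.
- Ferber, Jain and Zhao [7] sharpened Halász's inequality. If the columns split into an even number $\beta$ of bases, their result gives a noiseless binary entropy of at least $\frac12\ln(\pi\beta/2)-o(1)$ per output. For WBES we obtain the sharp value $\frac12\ln(\pi e\beta/(2\mu))-o(1)$.
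- Bonis [8] bounded the Fisher information of smoothed sums by exchangeable pairs, and our Lemma 1 is an anisotropic variant of his estimate. Used alone, it bounds the heavy-load loss by a $\sigma$-dependent multiple of $\mu^2$, which misses both regimes displayed above.

The new step is to show that a highly redundant family of correlated columns makes the output law almost invariant under translations much shorter than the columns themselves.

Section II defines the model, and Section III proves the lower bound. Section IV constructs the extremal sequences and draws the consequences. Section V is a summary.

## II. Model definition

We consider
$$y=Hx+\sigma z,\qquad z\sim\mathcal N(0,I_N),\quad \sigma>0.$$
The inputs $x_1,\dots,x_K$ are IID with mean $0$, variance $1$ and $|x_k|\le x_*$. Their *span* $g$ is the largest positive number such that $x_1$ lies almost surely in a translate of $g\mathbb Z$, and $g=0$ if there is none. Uniform binary inputs have $g=2$.

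Let $x'$ be an independent copy of $x$, and put $\Delta_k=x'_k-x_k$. The additive group $G$ generated by the support of $\Delta_1$ equals $g\mathbb Z$ if $g>0$ and is dense in $\mathbb R$ if $g=0$.

Write $a_1,\dots,a_K$ for the columns of $H$. For $\kappa\ge1$ and $0<\mu\le1$, let $\mathcal A(\beta,\mu,\kappa)$ be the set of matrices, of any size with $K/N=\beta$, such that
$$|a_k|\le\kappa,\qquad \kappa^{-1}\beta I\preceq HH^{\rm T}\preceq\kappa\beta I,\qquad |a_j\cdot a_k|\le\mu\quad(j\ne k).\tag{1}$$
WBES are the case $\kappa=1$, in which the columns are unit vectors and $HH^{\rm T}=\beta I$.

The mutual information per output is $\mathcal I=I(x;y)/N$. Its value for Gaussian inputs is $\mathcal C=\frac1{2N}\ln\det(I+HH^{\rm T}/\sigma^2)$. We study the loss
$$L=\mathcal C-\mathcal I=\frac1N D\big(y\,\big\|\,\mathcal N(0,HH^{\rm T}+\sigma^2I)\big)\ \ge0.\tag{2}$$
For Haar singular bases the loss vanishes at heavy load (Section IV), so in that limit $L$ also measures the distance from the ensemble of [1]. No replica calculation is used below.

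Let $\zeta\sim\mathcal N(0,1)$, and let $\theta_s$ be the 1-periodic density of $s\zeta$ modulo $1$. Define
$$\ell(s)=\int_0^1\theta_s\ln\theta_s .\tag{3}$$
This is the capacity of the modulo-$\mathbb Z$ Gaussian channel [9]. It is continuous and decreasing, with $\ell(s)\sim e^{-4\pi^2s^2}$ as $s\to\infty$. Moreover $\ell(s)+\frac12\ln(2\pi es^2)$ is nonnegative and tends to $0$ as $s\to0$. We set $\ell(\infty)=0$.

Differential entropy is denoted by $h$ and discrete entropy by $\mathrm{Ent}$. We use the standard submodularity inequality [10]: for independent $A,B,V$, with $A$ having a density,
$$h(A+B+V)-h(A+B)\le h(A+V)-h(A).\tag{4}$$
It is the data processing inequality $I(V;A+B+V)\le I(V;A+V)$.

## III. Analysis

**Theorem 1.** *Fix the input law, $\mu$, $\kappa$, $\sigma>0$ and $\varepsilon>0$. There is a $\beta_0$ such that every $H\in\mathcal A(\beta,\mu,\kappa)$ with $\beta\ge\beta_0$ satisfies*
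$$\mathcal I\ \ge\ \mathcal C-\ell\!\left(\frac{\sigma}{g\sqrt\mu}\right)-\varepsilon .\tag{5}$$
*The threshold $\beta_0$ does not depend on $N$. If $g>0$, it can also be chosen independently of $\sigma$.*

The proof adds noise along short approximate periods of $y$, and each period costs at most about $\ell(\sigma/(g\sqrt\mu))$ in entropy. After at most about $N$ such steps, the columns are weakly correlated in the metric of the new noise. The output is then nearly Gaussian.

### A. Gaussian approximation for weakly correlated columns

The method in this subsection is that of Bonis [8].

**Lemma 1.** *Let $B$ be an $N\times K$ matrix with columns $b_k$, where $|b_k|\le R$ and $BB^{\rm T}\succeq\lambda I$ with $\lambda>0$. For a constant $c$ depending only on $R$ and $x_*$,*
$$D\big(Bx+z\,\big\|\,\mathcal N(0,I+BB^{\rm T})\big)\le\frac{c}{\lambda^2}\Big[K\ln(1+\lambda)+\sum_{j,k}(b_j\cdot b_k)^4\Big].$$

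*Proof.* For $s\ge1$, let $v=Bx+\sqrt s\,z$ have density $p$ and covariance $\Gamma=sI+BB^{\rm T}$. Its relative score is $\varphi(v)=\nabla\ln p(v)+\Gamma^{-1}v$. Put
$$e(w)=\exp\Big(\frac{w\cdot z}{\sqrt s}-\frac{|w|^2}{2s}\Big),\qquad \xi_k=\frac12\,\mathbb E_{x'}\big[\Delta_k\,(e(\Delta_kb_k)-1)\big]-\frac{b_k\cdot z}{\sqrt s}.$$

For a smooth compactly supported vector field $\psi$, integration by parts gives
$$\mathbb E[\psi\cdot\Gamma\varphi]=\mathbb E[\psi\cdot v-\operatorname{tr}(\Gamma\nabla\psi)]=\sum_k\mathbb E\big[x_k\,b_k\cdot\psi-b_k^{\rm T}(\nabla\psi)b_k\big].$$
Exchanging $x_k$ and $x_k'$, and then shifting $z$, we find
$$\mathbb E[x_k\,b_k\cdot\psi(v)]=\tfrac12\mathbb E\big[\Delta_k\,b_k\cdot(\psi(v+\Delta_kb_k)-\psi(v))\big]=\tfrac12\mathbb E\big[\Delta_k(e(\Delta_kb_k)-1)\,b_k\cdot\psi(v)\big].$$
Also $\mathbb E[b_k^{\rm T}(\nabla\psi)b_k]=\mathbb E[(b_k\cdot z/\sqrt s)\,b_k\cdot\psi]$. Hence
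$$\Gamma\varphi(v)=\mathbb E\Big[\sum_k\xi_kb_k\,\Big|\,v\Big].\tag{6}$$

Use the Hermite expansion $e(tb)=\sum_m t^mW_m(b)/m!$, for which $\mathbb E\,W_m(b)W_n(b')=\delta_{mn}\,m!\,(b\cdot b'/s)^m$. It gives
$$\xi_k=\sum_{m\ge1}\frac{\alpha_m(x_k)}{m!}W_m(b_k),\qquad \alpha_m(x_k)=\tfrac12\mathbb E_{x'}\Delta_k^{m+1}-\mathbf 1_{m=1}.$$
We have $|\alpha_m|\le(2x_*)^{m+1}$ and $\mathbb E\alpha_1=\mathbb E\alpha_2=0$. Terms with $j\ne k$ therefore start at $m=3$ in the sum
$$\mathbb E\Big|\sum_k\xi_kb_k\Big|^2=\sum_{m\ge1}\frac1{m!\,s^m}\sum_{j,k}\mathbb E[\alpha_m(x_j)\alpha_m(x_k)]\,(b_j\cdot b_k)^{m+1}\le c\Big[\frac Ks+\frac1{s^3}\sum_{j,k}(b_j\cdot b_k)^4\Big].$$
By (6), $\mathbb E|\varphi|^2$ is at most $(\lambda+s)^{-2}$ times this bound.

By de Bruijn's identity, $D(v\|\mathcal N(0,\Gamma))$ has derivative $-\frac12\mathbb E|\varphi|^2$ in $s$. It tends to $0$ as $s\to\infty$, being at most $\frac12\ln\det(I+BB^{\rm T}/s)$. Integrate over $s\ge1$, using $\int_1^\infty s^{-1}(\lambda+s)^{-2}ds\le\lambda^{-2}\ln(1+\lambda)$. ∎

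### B. Short approximate periods

Let $\omega(v)$ be the total variation distance between the laws of $y$ and $y+v$. The function $\omega$ is even and subadditive, and $\omega(v)\le|v|/\sigma$.

**Lemma 2.** *For each $t\in G$, the average $K^{-1}\sum_k\omega(ta_k)$ tends to $0$ as $\beta\to\infty$, uniformly over $\mathcal A(\beta,\mu,\kappa)$.*

*Proof.* Since the inputs are independent,
$$\frac1K\sum_kI(x_k;y)\le\frac{I(x;y)}{K}\le\iota_\beta:=\frac{\ln(1+\kappa\beta/\sigma^2)}{2\beta}\longrightarrow0 .$$
Write $y=n_k+x_ka_k$. Adding the independent vector $x_ka_k$ cannot increase total variation, so $\omega(v)\le\mathrm{TV}(n_k,n_k+v)$. Thus $\omega((\xi'-\xi)a_k)$ is at most the distance between the conditional laws of $y$ given $x_k=\xi$ and given $x_k=\xi'$. The triangle inequality through the law of $y$ and Pinsker's inequality give
$$\mathbb E\,\omega(\Delta_ka_k)\le\sqrt{2I(x_k;y)}.$$

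If $t$ is in the support of $\Delta_1$, then $\pi_\gamma=\Pr(|\Delta_1-t|\le\gamma)>0$ for every $\gamma>0$, and
$$\frac1K\sum_k\omega(ta_k)\le\frac{\sqrt{2\iota_\beta}}{\pi_\gamma}+\frac{\gamma\kappa}{\sigma}.$$
Let $\beta\to\infty$ and then $\gamma\to0$. Subadditivity extends the conclusion to all $t\in G$. ∎

The next lemma converts many long periods into one short period. It combines a Euclidean analogue of the sunflower argument [11] with Ingster's second moment bound for Gaussian mixtures [12].

**Lemma 3.** *Fix $t>0$, $r>t\sqrt\mu$ and $\delta>0$. There is an $n_0$, depending only on these numbers and on $\mu,\kappa,\sigma$, with the following property. Given $n_0$ indices $k$ with $\omega(ta_k)\le\delta/2$, the average $u$ of $ta_k$ over some nonempty subset of them satisfies*
$$|u|\le r,\qquad \omega(u)\le\delta .$$

*Proof.* Put $v_k=ta_k$ and $R=t\kappa$. Partition $[-R^2,R^2]$ into intervals of length at most $\gamma$, and colour each pair of indices by the interval containing $v_j\cdot v_k$. For $n_0$ large in terms of $n\ge2$ and $R^2/\gamma$, Ramsey's theorem gives $n$ vectors, say $v_1,\dots,v_n$, with
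$$|v_j\cdot v_k-q|\le\gamma\quad(j\ne k),\qquad q:=v_1\cdot v_2\le t^2\mu .$$

Let $u$ be their average, and put $\gamma'=\gamma+2R^2/n$. Both $v_k\cdot u$ and $|u|^2$ are within $\gamma'$ of $q$. Hence $|u|^2\le t^2\mu+\gamma'$, and the vectors $w_k=v_k-u$ satisfy
$$|w_k|\le2R,\qquad |w_j\cdot w_k|\le4\gamma'\quad(j\ne k).$$

Let $\mathsf k$ be an independent uniform index in $\{1,\dots,n\}$. Then
$$\chi^2(\sigma z+w_{\mathsf k}\,\|\,\sigma z)=\frac1{n^2}\sum_{j,k}e^{w_j\cdot w_k/\sigma^2}-1\le\frac{e^{4R^2/\sigma^2}}n+e^{4\gamma'/\sigma^2}-1 .$$
Choose $n$ and $\gamma$ so that this is at most $\delta^2$ and $t^2\mu+\gamma'\le r^2$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, adding $Hx+u$ to both vectors gives $\mathrm{TV}(y+v_{\mathsf k},\,y+u)\le\delta/2$. By convexity, $\mathrm{TV}(y+v_{\mathsf k},\,y)\le\delta/2$. Therefore $\omega(u)\le\delta$. ∎

### C. The entropy cost of a period

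**Lemma 4.** *Fix $\sigma,T,\varepsilon>0$ and $0<r_0\le r$. There is a $\delta>0$, depending only on these numbers, such that $\omega(u)\le\delta$ and $r_0\le|u|\le r$ imply*
$$h(y+T\zeta u)-h(y)\le\ell(\sigma/r)+\varepsilon ,$$
*where $\zeta\sim\mathcal N(0,1)$ is independent of $y$.*

*Proof.* Let $J$ be independent and uniform on $\{1,\dots,M\}$. The left-hand side is at most
$$\big[h(y+Ju+T\zeta u)-h(y+Ju)\big]+\big[h(y+Ju)-h(y)\big].\tag{7}$$

The second bracket equals $I(J;w)$, where $w=y+Ju$. The laws of $y+ju$, $1\le j\le M$, are within $M\delta$ of one another in total variation. Bounding relative entropy by $\chi^2$, we get
$$I(J;w)\le M\,\mathbb E\sum_j\big|\Pr(J=j\mid w)-M^{-1}\big|\le2M^2\delta .$$

By (4), deleting $Hx$ can only increase the first bracket of (7). The components orthogonal to $u$ then cancel, leaving
$$h(J+s'\zeta)-h(J+s\zeta),\qquad s=\sigma/|u|,\quad s'=\sqrt{s^2+T^2}.$$
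The density of $J+s\zeta$ is at most $\theta_s/M$, so $h(J+s\zeta)\ge\ln M-\ell(s)$. With $U$ independent and uniform on $[0,1]$, and $\gamma=s'/M$,
$$h(J+s'\zeta)\le h(J+U+s'\zeta)=\ln M+h(U+\gamma\zeta)\le\ln M+3\gamma .$$
For the last step, bound the entropy by the cross entropy with the density $(1+2\gamma)^{-1}e^{-\operatorname{dist}(\cdot,[0,1])/\gamma}$, and use $\mathbb E\operatorname{dist}(U+\gamma\zeta,[0,1])\le\gamma^2/2$.

Thus (7) is at most
$$\ell(\sigma/r)+\frac3M\sqrt{\sigma^2/r_0^2+T^2}+2M^2\delta .$$
Choose $M$ large and then $\delta$ small. ∎

### D. Performance assessment

We now prove Theorem 1, first for fixed $\sigma$. Write $\ell_*=\ell(\sigma/(g\sqrt\mu))$. Choose a positive $t\in G$ and $r>t\sqrt\mu$ with $\ell(\sigma/r)\le\ell_*+\varepsilon$. This is possible with $t=g$ if $g>0$, and with small $t$ and $r$ if $g=0$.

Below, $c$ denotes constants depending only on the input law, $\kappa$, $\sigma$ and $t$. We choose further parameters in the order
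$$\tau\ge\sigma,\qquad \eta\le r/\sigma,\qquad T,\qquad\delta,\qquad n_0,\qquad\beta_0 ,$$
none of them depending on $H$. The values of $\tau$ and $\eta$ are specified in Step 3. Given these, take $T$ so large that
$$\ln(1+T^2\eta^2)>Q\,(1+\varepsilon)/\varepsilon,\qquad Q:=r^2/(\sigma\eta)^2.\tag{8}$$
Take $\delta$ from Lemma 4 with $r_0=\sigma\eta$, and $n_0$ from Lemma 3.

*Step 1: adding noise along periods.* Let $\mathcal U=\{u:|u|\le r,\ \omega(u)\le\delta\}$. Start from $\Sigma=\sigma^2I$. As long as some $u\in\mathcal U$ has $u^{\rm T}\Sigma^{-1}u\ge\eta^2$, replace $\Sigma$ by $\Sigma+T^2uu^{\rm T}$.

Each replacement multiplies $\det\Sigma$ by at least $a:=1+T^2\eta^2$. After $m=qN$ replacements, the arithmetic–geometric mean inequality for the eigenvalues of $\Sigma$ gives
$$a^q\le1+qT^2r^2/\sigma^2\le a(1+qQ).$$
Hence $(q-1)\ln a\le qQ$, which by (8) excludes $q\ge1+\varepsilon$. The procedure therefore stops with $m\le(1+\varepsilon)N$, and the final matrix satisfies
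$$u^{\rm T}\Sigma^{-1}u<\eta^2\qquad\text{for all }u\in\mathcal U.\tag{9}$$

Every selected vector has $|u|\ge\sigma\eta$. Applying (4) and Lemma 4 to each of them gives
$$h(Hx+\Sigma^{1/2}z)-h(y)\le m(\ell_*+2\varepsilon).$$
Let $\Sigma_\tau$ be obtained from $\Sigma$ by lowering all eigenvalues above $\tau^2$ to $\tau^2$, and put $\tilde y=Hx+\Sigma_\tau^{1/2}z$. Since $\sigma^2I\preceq\Sigma_\tau\preceq\Sigma$,
$$h(\tilde y)-h(y)\le N(1+\varepsilon)(\ell_*+2\varepsilon).\tag{10}$$

*Step 2: the remaining correlations are weak.* Put $\Theta=\Sigma_\tau^{-1}-\tau^{-2}I$, so that $0\preceq\Theta\preceq\Sigma^{-1}\preceq\sigma^{-2}I$. Call an index $k$ *regular* if $\omega(ta_k)\le\delta/2$. By Lemma 2, the fraction $f$ of irregular indices tends to $0$ uniformly as $\beta\to\infty$.

Fix $j$ and let $\nu=\eta\kappa/(\sigma t)$. Suppose that $n_0$ regular indices $k$ satisfy $a_j^{\rm T}\Theta a_k>\nu$. Lemma 3 then gives $u\in\mathcal U$ with $a_j^{\rm T}\Theta u>\eta\kappa/\sigma$. But the Cauchy–Schwarz inequality and (9) give
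$$|a_j^{\rm T}\Theta u|\le(a_j^{\rm T}\Theta a_j)^{1/2}(u^{\rm T}\Theta u)^{1/2}\le\eta\kappa/\sigma ,$$
a contradiction. The same argument applies to values below $-\nu$. So, for each $j$, fewer than $2n_0$ regular indices $k$ have $|a_j^{\rm T}\Theta a_k|>\nu$.

By (1), $|a_j^{\rm T}\Theta a_k|\le c$ and $\sum_k(a_j^{\rm T}\Theta a_k)^2\le c\beta$, and the same holds with $j$ and $k$ exchanged. Separate the small regular terms, the large regular terms and the irregular terms. This gives
$$\sum_{j,k}(a_j^{\rm T}\Theta a_k)^4\le cK\beta\Big(\eta^2+\frac{n_0}\beta+f\Big).\tag{11}$$
Directly from (1), we also have $\sum_{j,k}(a_j\cdot a_k)^4\le cK\beta$.

*Step 3: Gaussian approximation.* Apply Lemma 1 to $B=\Sigma_\tau^{-1/2}H$, with $R=\kappa/\sigma$ and $\lambda=\beta/(\kappa\tau^2)$. Here
$$b_j\cdot b_k=a_j^{\rm T}\Theta a_k+\tau^{-2}a_j\cdot a_k .$$
Using (11), we obtain
$$\frac1ND\big(\tilde y\,\big\|\,\mathcal N(0,HH^{\rm T}+\Sigma_\tau)\big)\le c\Big[\tau^{-4}+\tau^4\eta^2+\tau^4\Big(\frac{n_0+\ln(1+\beta/\sigma^2)}{\beta}+f\Big)\Big].$$
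The constant $c$ does not depend on $\tau,\eta,T,\delta$. Choose $\tau$ with $c\tau^{-4}\le\varepsilon$, and then $\eta$ with $c\tau^4\eta^2\le\varepsilon$. For $\beta\ge\beta_0$ the right-hand side is at most $3\varepsilon$, and so
$$h(\tilde y)\ge\tfrac12\ln\det\big(2\pi e(HH^{\rm T}+\sigma^2I)\big)-3\varepsilon N .$$
Together with (10), this gives $L\le3\varepsilon+(1+\varepsilon)(\ell_*+2\varepsilon)$. As $\varepsilon$ is arbitrary, (5) follows.

*Step 4: uniformity in $\sigma$ for $g>0$.* Regard $L$ and $\ell_*$ as functions of $\sigma$. Choose $\sigma_0$ so small that
$$\ell_*(\sigma_0)\le-\tfrac12\ln\big(2\pi e\sigma_0^2/(g^2\mu)\big)+\varepsilon .$$
Choose a finite grid $\sigma_0<\dots<\sigma_p$ such that $\ell_*$ drops by at most $\varepsilon$ between neighbours and $\ell_*(\sigma_p)\le\varepsilon$. For large $\beta$, (5) holds at all grid points.

By (2) and data processing, $L$ is nonincreasing in $\sigma$. Hence $L\le\ell_*+2\varepsilon$ for all $\sigma\ge\sigma_0$. For $\sigma<\sigma_0$, we have $\mathcal I(\sigma)\ge\mathcal I(\sigma_0)$ and $\mathcal C(\sigma)\le\mathcal C(\sigma_0)+\ln(\sigma_0/\sigma)$. Therefore
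$$L(\sigma)\le-\tfrac12\ln\big(2\pi e\sigma^2/(g^2\mu)\big)+2\varepsilon\le\ell_*(\sigma)+2\varepsilon .$$
This completes the proof of Theorem 1. ∎

## IV. Example: Welch bound equality sequences of constant weight

We first locate the ensemble of [1]. Let $H=UDV^{\rm T}$, with $V$ Haar distributed and the eigenvalues of $HH^{\rm T}$ in $[\beta/\kappa,\kappa\beta]$. By concentration on the sphere, the entries of $H^{\rm T}H$ are uniformly within $o(1)$ of those of $(\operatorname{tr}H^{\rm T}H/K)\,I$, with probability tending to one as $N\to\infty$. On this event $H\in\mathcal A(\beta,\mu,2\kappa)$ for any fixed $\mu>0$. Also $0\le L\le\mathcal C$. Applying Theorem 1 and letting $\mu\to0$ gives, for fixed $\sigma$,
$$\lim_{\beta\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\,L=0 .\tag{12}$$

The following sequences have the spectrum of the example in [1], but their loss stays positive.

**Theorem 2.** *Let $g>0$, let $d$ and $\beta$ be positive integers, and put $q=e^{-2\pi^2\beta d/g^2}$. For every multiple $N$ of $2^{d\beta}$ there are WBES of load $\beta$ and coherence at most $1/d$ such that, for all $\sigma>0$,*
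$$L\ \ge\ \ell\!\left(\frac{\sigma\sqrt d}{g}\right)-\frac{2q}{1-q}.$$

*Proof.* We use Huang's signed hypercube matrices [13],
$$A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_{j+1}=\begin{pmatrix}A_j&I\\I&-A_j\end{pmatrix}.$$
The matrix $A_d$ is symmetric, satisfies $A_d^2=dI$, and has exactly $d$ nonzero entries in each row, all equal to $\pm1$. Thus $O=A_d/\sqrt d$ is orthogonal. Let $O_l$ act as $O$ on the $l$-th factor of $(\mathbb R^{2^d})^{\otimes\beta}$ and as the identity on the others, and set
$$H=[\,O_1\ O_2\ \cdots\ O_\beta\,].$$
The columns are unit vectors and $HH^{\rm T}=\beta I$. For $l\ne l'$, the entries of $O_l^{\rm T}O_{l'}$ are $0$ or $\pm1/d$. Block diagonal copies give the larger values of $N$.

Each coordinate of $Hx$ lies in a translate of $(g/\sqrt d)\mathbb Z$. The reference Gaussian in (2) is a product measure, so
$$NL\ge\sum_iD\big(y_i\,\big\|\,\mathcal N(0,\beta+\sigma^2)\big).$$
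Translate the $i$-th coordinate so that its lattice contains $0$, multiply by $\sqrt d/g$, and reduce modulo $1$. The law of $y_i$ becomes $\theta_{\sigma\sqrt d/g}$. By Poisson summation, the image of the reference law has density at most $\sum_{n\in\mathbb Z}q^{n^2}\le1+2q/(1-q)$. Data processing gives the claim. ∎

For arbitrary $\mu\in(0,1]$, take $d=\lfloor1/\mu\rfloor$ and multiply these matrices by $\sqrt{d\mu}$. They then belong to $\mathcal A(\beta,\mu,2)$ and have loss at least $\ell(\sigma/(g\sqrt\mu))-2q/(1-q)$. So the constant in Theorem 1 is sharp for every $\mu$ when $\kappa\ge2$. For WBES themselves we obtain the following.

**Corollary.** *Fix $d\ge1$ and an input law with $g>0$. Let $\beta\to\infty$ through the integers, and take extrema over all $N$ and all WBES of load $\beta$ and coherence at most $1/d$.*

1. *Uniformly in $\sigma>0$,*
$$\inf\mathcal I=\tfrac12\ln\Big(1+\frac\beta{\sigma^2}\Big)-\ell\Big(\frac{\sigma\sqrt d}{g}\Big)+o(1).$$
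2. *Without noise,*
$$\inf\frac{\mathrm{Ent}(Hx)}N=\tfrac12\ln\frac{2\pi e\beta d}{g^2}+o(1).$$
3. *Among those WBES whose columns generate a lattice $\Lambda$, we have $\sup(\operatorname{covol}\Lambda)^{1/N}\to d^{-1/2}$.*

*Proof.* Part 1 combines Theorems 1 and 2. For part 2, let $\sigma\to0$ in both theorems with $H$ fixed. Since $Hx$ takes finitely many values, $I(x;y)\to\mathrm{Ent}(Hx)$.

For part 3, take binary inputs, so that $Hx$ lies in a translate of $2\Lambda$. Let $w$ be independent and uniform on the Voronoi cell of $2\Lambda$. Successive rounding along $N$ linearly independent columns shows that $|w|^2\le N$. Hence
$$\mathrm{Ent}(Hx)+N\ln2+\ln\operatorname{covol}\Lambda=h(Hx+w)\le\tfrac N2\ln\big(2\pi e(\beta+1)\big).$$
Part 2 now gives $(\operatorname{covol}\Lambda)^{1/N}\le d^{-1/2}+o(1)$. The sequences of Theorem 2 generate a sublattice of $d^{-1/2}\mathbb Z^N$, which gives the reverse inequality. ∎

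The example needs no large load. With binary inputs and no noise, a Haar matrix is almost surely injective on $\{\pm1\}^K$ and carries $\beta\ln2$ nats per output. The sequences of Theorem 2 carry at most $\frac12\ln(\pi e\beta d/2)+0.02$, which is smaller once $\beta$ exceeds a constant multiple of $\ln(2d)$.

## V. Summary

We have determined how far the Haar assumption of [1] can be replaced by a coherence bound, for heavily loaded Gaussian channels with bounded IID inputs and matrices satisfying (1). For non-lattice inputs at fixed noise level, no information is lost in the limit. For inputs of span $g$, the worst-case loss is that of a lattice of spacing $g\sqrt\mu$, and WBES of constant weight attain it when $1/\mu$ is an integer.

The lower bound is asymptotic in the load, and Ramsey's theorem makes $\beta_0$ very large. It says nothing about loads near one, such as those simulated in [1]. The worst case at a fixed load, and its extension to general memoryless channels, are not settled here.
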